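# A Linear Scalarization Proximal Point Method with Relaxed Descent: Sharp Tolerances for Convex and Quasiconvex Multiobjective Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear scalarization proximal point method forbids every objective to increase. We ask when its iterates still converge if step $k$ may increase each objective by $\varepsilon_k$. For convex objectives and $\varepsilon_k=ck^{-p}$, convergence is guaranteed if and only if $p\le1$ or $p\ge2$. Thus both large and small tolerances work, while intermediate summable ones fail. For continuously differentiable quasiconvex objectives with nonvanishing gradients the exact range is $p>2$. With two such objectives, an arbitrary sequence works if and only if $\sum k\varepsilon_k<\infty$. With three objectives, even smooth convex ones, no positive upper bound on the tolerances is sufficient. For general quasiconvex objectives the tolerances must eventually vanish. We also show that the iteration without the descent constraint can fail to converge.

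**Keywords:** Multiobjective minimization, quasiconvex functions, proximal point methods, nonmonotone methods, Fejér convergence, counterexamples.

## 1 Introduction

We study the problem
$$\min\{F(x):x\in C\},\tag{1}$$
where $C\subset\mathbb R^n$ is convex and the components of $F=(F_1,\dots,F_m)$ are quasiconvex. Such problems arise when several convex preferences have to be reconciled.

Papa Quiroz, Apolinário, Villacorta and Oliveira [10] solve (1) by proximal steps on a weighted sum $\langle F,z\rangle$, restricted to the set $\{x:F(x)\preceq F(x^k)\}$. A sum of quasiconvex functions need not be quasiconvex, and their convergence proof rests on this descent constraint. Their inexact algorithm perturbs the subgradient but enforces the constraint exactly. In their conclusion they point out that an iteration without it would be much cheaper.

A numerical solver, however, satisfies nonlinear constraints only up to a tolerance. This raises a question: *how accurately must the descent constraint be enforced?* To answer it we consider the iteration
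$$x^{k+1}\in\arg\min\Big\{\langle F(x),z\rangle+\frac\alpha2\|x-x^k\|^2:\ x\in C,\ F(x)\preceq F(x^k)+\varepsilon_ke\Big\},\tag{2}$$
where $e=(1,\dots,1)$ and $\varepsilon_k\ge0$. Zero tolerances give the method of [10] with constant parameters, and very large tolerances remove the constraint.

The closest earlier works are the following.

- Bonnel, Iusem and Svaiter [5] introduced the method for convex vector optimization. Apolinário et al. [1] treated locally Lipschitz quasiconvex objectives, and Bento et al. [3] give a recent nonconvex analysis in Hilbert spaces. To our knowledge, neither these methods nor their inexact versions allow an iterate to violate the descent constraint.
- Pinheiro and Grapiglia [11] allow summable increases of the objectives in a multiobjective line search, and bound the number of steps needed to reach an approximate critical point. We study convergence of the iterates, for which summability is neither necessary nor sufficient in (2).
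- Fan, Tang and Yang [6] study inexact multiobjective proximal gradient steps. Their errors concern the optimality conditions of a subproblem, whereas ours concern its feasible set.
- Bolte and Pauwels [4] make several scalar methods diverge by using convex functions with oscillating level sets. Our examples share this idea, but are explicit and do not use their interpolation theorem.

Call $\{\varepsilon_k\}$ *safe* for a class of problems if every sequence generated by (2) on a problem of that class converges. For $\varepsilon_k=ck^{-p}$ with $c>0$ and $p\ge0$, we prove the following classification.

| Objectives | Safe exponents |
|---|---|
| convex | $p\le1$ or $p\ge2$ |
| quasiconvex, $C^1$, with nonvanishing gradients | $p>2$ |
| quasiconvex, even if $C^\infty$ | none |

Every failure in the table already occurs with two objectives in the plane. We also characterize *all* safe sequences for the third class, and for the second class when $m=2$. For $m=3$ we show that every positive sequence dominates a sequence that is unsafe for smooth convex problems.

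Section 2 collects preliminary facts and Section 3 states the assumptions. Section 4 presents the algorithm and its convergence. Section 5 constructs nonconvergent examples. Section 6 gives the exact conditions and treats three objectives, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Definitions and notation

For $a,b\in\mathbb R^m$ we write $a\preceq b$ if $a_i\le b_i$ for all $i$, and $a\prec b$ if all these inequalities are strict. A point $x^*\in C$ is a *weak Pareto solution* if no $x\in C$ satisfies $F(x)\prec F(x^*)$. It is a *Pareto solution* if $x\in C$ and $F(x)\preceq F(x^*)$ imply $F(x)=F(x^*)$. A real sequence $\{a_k\}$ has *bounded variation* if $\sum|a_{k+1}-a_k|<\infty$.

### 2.2 Quasiconvex functions

A function is *quasiconvex* if its sublevel sets are convex. In this subsection $f$ is quasiconvex and $C^1$ on an open convex set $U$. The first result is classical [2, 9].

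**Proposition 2.2.1.** *If $f(y)\le f(x)$, then $\langle\nabla f(x),y-x\rangle\le0$. The inequality is strict if $f(y)<f(x)$ and $\nabla f(x)\ne0$.*

**Proof.** For the first claim, differentiate along $[x,y]$ at $x$. For the second, apply the first to $y+\lambda\nabla f(x)$ with $\lambda>0$ small. ∎

Away from critical points, the gradient inequality of convex functions holds locally with a small relative error.

**Proposition 2.2.2.** *Let $\nabla f\ne0$ on a compact set $C\subset U$, and let $\eta\in(0,1)$. There is $\rho>0$ such that, for $x,y\in C$ with $\|x-y\|\le\rho$,*
$$\langle\nabla f(x),y-x\rangle\le f(y)-f(x)+\eta|f(y)-f(x)|.$$

**Proof.** Put $v=\nabla f(x)/\|\nabla f(x)\|^2$. By compactness there is $\tau>0$, independent of $x\in C$, with the following property. If $\|y-x\|\le\tau$ and $|t|\le\tau$, then $y-tv\in U$ and
$$\frac1{1+\eta}\le\langle\nabla f(y-tv),v\rangle\le\frac1{1-\eta}.$$
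Choose $\rho\le\tau$ so that $|f(y)-f(x)|\le\tau/2$ whenever $x,y\in C$ and $\|x-y\|\le\rho$. Then $f(y-tv)=f(x)$ for some $|t|\le\tau$. By the mean value theorem, $t=\gamma(f(y)-f(x))$ with $|\gamma-1|\le\eta$. Proposition 2.2.1, applied to $y-tv$, gives $\langle\nabla f(x),y-x\rangle\le t$. ∎

### 2.3 Quasi-Fejér convergence

We use the standard fact that a nonnegative sequence satisfying $V_{k+1}\le V_k+\omega_k$ converges, provided that $\omega_k\ge0$ and $\sum\omega_k<\infty$. In the next two lemmas $\{\omega_k\}$ is again nonnegative and summable.

**Lemma 2.3.1.** *Let $y$ be a cluster point of $\{x^k\}$ and let $\rho>0$. Suppose that $\|x^{k+1}-y\|^2\le\|x^k-y\|^2+\omega_k$ for all large $k$ such that $\|x^k-y\|\le\rho$. Then $x^k\to y$.*

**Proof.** Given $\delta\in(0,\rho]$, choose a large $K$ with $\|x^K-y\|^2+\sum_{k\ge K}\omega_k\le\delta^2$. By induction, $\|x^k-y\|\le\delta$ for all $k\ge K$. ∎

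**Lemma 2.3.2.** *Let $d_k\ge0$, let $h_k\ge0$ be nonincreasing, and let $\beta\in(0,1)$. If*
$$d_{k+1}-d_k+h_{k+1}\le\beta k(h_k-h_{k+1})+\omega_k$$
*for all large $k$, then $\sum h_k<\infty$ and $\sum k(h_k-h_{k+1})<\infty$.*

**Proof.** The numbers $V_k=d_k+\beta kh_k\ge0$ satisfy $V_{k+1}\le V_k-(1-\beta)h_{k+1}+\omega_k$, so $\sum h_k<\infty$. Moreover, $\sum_{k\le N}k(h_k-h_{k+1})\le\sum_{k\le N}h_k$. ∎

## 3 The Problem

Throughout, $C\subset\mathbb R^n$ is nonempty, compact and convex, and $F:C\to\mathbb R^m$ is continuous. We distinguish three classes of problems.

**(C₁)** *Convex:* every $F_i$ is convex.

**(C₂)** *Quasiconvex:* every $F_i$ is quasiconvex.

**(C₃)** *Nonsatiated:* every $F_i$ is quasiconvex and $C^1$ on an open convex set containing $C$, and $\nabla F_i\ne0$ on $C$.

After adding constants and setting $F=+\infty$ outside $C$, all these problems satisfy the assumptions under which [10] proves convergence of the exact method. Compactness of $C$ can be replaced by compactness of the sublevel sets of $\langle F,z\rangle$ in a closed convex set $C$, since intersecting $C$ with a large ball then leaves (2) unchanged.

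### 3.1 Interpretation in demand theory

Let $C$ be a set of allocations and let $-F_i$ be the utility of agent $i$. Then (C₂) expresses convexity of the preferences, and (C₃) adds a differential form of nonsatiation. In the exact method each agent can veto any loss. In (2), each agent accepts a loss of at most $\varepsilon_k$ in round $k$.

## 4 Relaxed algorithm

We call (2) the relaxed scalarization proximal point algorithm.

**RSPP Algorithm**

**Initialization:** Choose $x^1\in C$, $z\in\mathbb R^m_+\setminus\{0\}$, $\alpha>0$ and tolerances $\varepsilon_k\ge0$. Put $g=\langle F,z\rangle$.

**Main step:** Given $x^k$, let $x^{k+1}$ be any minimizer of $g+\frac\alpha2\|\cdot-x^k\|^2$ on
$$\Omega_k=\{x\in C:F(x)\preceq F(x^k)+\varepsilon_ke\}.$$

We do not normalize $z$, because dividing $z$ and $\alpha$ by $\|z\|$ does not change the iteration. Safety for a class means convergence for all its problems, all $x^1,z,\alpha$, and all choices of minimizers.

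### 4.1 Existence of the iterates and basic properties

Write
$$\Delta_k=g(x^k)-g(x^{k+1}),\qquad D_k(y)=\frac\alpha2\|x^k-y\|^2,\qquad r_k=\sum_{j\ge k}\varepsilon_j,$$
and let $\Lambda$ be the set of cluster points of $\{x^k\}$. Expanding the squares gives
$$D_{k+1}(y)-D_k(y)\le\alpha\langle x^k-x^{k+1},y-x^{k+1}\rangle.\tag{3}$$

**Proposition 4.1.1.** *The iterates exist, $\|x^{k+1}-x^k\|\to0$ and $\operatorname{dist}(x^k,\Lambda)\to0$. The values $g(x^k)$ decrease to a limit $g_*$, and $g=g_*$ on $\Lambda$.*

*If $r_1<\infty$, then $F(x^k)$ has a limit $F_*$, the set $E=\{y\in C:F(y)\preceq F_*\}$ contains $\Lambda$, and*
$$F(y)\preceq F(x^k)+r_ke\qquad(y\in E,\ k\ge1).\tag{4}$$

**Proof.** The set $\Omega_k$ is compact and contains $x^k$. Hence $x^{k+1}$ exists and $\Delta_k\ge\frac\alpha2\|x^{k+1}-x^k\|^2$. The first assertions follow by compactness and continuity. The others hold because each component of $F(x^k)+r_ke$ is bounded and nonincreasing. ∎

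### 4.2 Convergence analysis I: convex case

A cluster point need not belong to $\Omega_k$, so the usual Fejér argument is unavailable. We compare $x^{k+1}$ instead with a point on the segment joining $x^k$ to the cluster point.

**Proposition 4.2.1.** *Assume* (C₁). *If $y\in C$, $t\ge0$ and $F(y)\preceq F(x^k)+(1+t)\varepsilon_ke$, then*
$$D_{k+1}(y)-D_k(y)+g(x^{k+1})-g(y)\le t\Delta_k.\tag{5}$$

**Proof.** By convexity, $q=(tx^k+y)/(1+t)$ belongs to $\Omega_k$. Optimality of $x^{k+1}$ gives
$$\alpha\langle x^k-x^{k+1},q-x^{k+1}\rangle\le g(q)-g(x^{k+1}).$$
Multiply by $1+t$. By (3), the left side becomes at least $D_{k+1}(y)-D_k(y)$. By convexity, the right side becomes at most $t\Delta_k+g(y)-g(x^{k+1})$. ∎

**Theorem 4.2.1 (large tolerances).** *Assume* (C₁) *and $\liminf k\varepsilon_k>0$. Then $\{x^k\}$ converges to a minimizer of $g$ on $C$.*

**Proof.** Since $F$ is bounded, there is $M>0$ such that, for all large $k$, (5) holds with $t=Mk$ for every $y\in C$. Thus
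$$\frac{g_*-g(y)}k\le M\Delta_k+\frac{D_k(y)-D_{k+1}(y)}k.$$
Summation by parts shows that the partial sums of the right side are bounded above. Hence $g_*\le g(y)$, and so $g_*=\min_Cg$.

Let $y^k$ be a point of $\Lambda$ nearest to $x^k$. By uniform continuity, $F(y^k)-F(x^k)\to0$. For large $k$ we may therefore apply (5) with $y=y^k$ and $t=k/2$. With $d_k=\frac\alpha2\operatorname{dist}(x^k,\Lambda)^2$ and $h_k=g(x^k)-g_*$, this gives
$$d_{k+1}-d_k+h_{k+1}\le\tfrac12k(h_k-h_{k+1}).$$
By Lemma 2.3.2, $\sum k\Delta_k<\infty$.

Finally, for a fixed $y\in\Lambda$ and large $k$, (5) gives $D_{k+1}(y)\le D_k(y)+Mk\Delta_k$. Lemma 2.3.1 completes the proof. ∎

The next proof uses a weighted form of the classical proximal energy, which goes back to Güler [7]. Subtracting the energies of two cluster points is the device used by Jang and Ryu [8] for Nesterov's method.

**Theorem 4.2.2 (small tolerances).** *Assume* (C₁), *and let $k^2\varepsilon_k$ be bounded and eventually monotone. Then $\{x^k\}$ converges to a weak Pareto solution $x^*$, and $g(x^k)-g(x^*)=O(1/k)$. If $z\succ0$, then $x^*$ is a Pareto solution.*

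**Proof.** We first find numbers $H_k>0$ such that, for large $k$,

- $H_kr_k$ is nonincreasing;
- $\theta_k=H_{k+1}-H_k$ is positive, has bounded variation, and has a positive limit.

If $k^2\varepsilon_k$ is eventually nonincreasing, then $r_{k+1}\le k^2\varepsilon_k\sum_{j>k}j^{-2}\le k\varepsilon_k$ for large $k$. So $H_k=k$ works.

Otherwise, $A_k=k(k+1)\varepsilon_k$ has bounded variation and a positive limit. Summation by parts gives
$$B_k:=kr_k=A_1+\sum_{j\ge2}\min\{1,k/j\}(A_j-A_{j-1}).$$
Each sequence $k\mapsto\min\{1,k/j\}$ increases to $1$, so $B_k$ has bounded variation and the same limit as $A_k$. Now $H_k=1/r_k$ works, because $\theta_k=A_k/(B_kB_{k+1})$.

Put $t=H_k/\theta_k$. The inequality $H_{k+1}r_{k+1}\le H_kr_k$ is equivalent to $r_k\le(1+t)\varepsilon_k$. By (4), inequality (5) therefore holds for every $y\in E$. Multiplying it by $\theta_k$, we find that
$$V_k(y)=\theta_kD_k(y)+H_k\big(g(x^k)-g(y)\big)\ge0$$
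satisfies
$$V_{k+1}(y)\le V_k(y)+|\theta_{k+1}-\theta_k|D_{k+1}(y).$$
Hence $V_k(y)$ converges. Since $H_k/k$ has a positive limit, $g(x^k)-g(y)=O(1/k)$. In particular, $g=g_*$ on $E$.

For $y,y'\in\Lambda$, the sequence $D_k(y)-D_k(y')=(V_k(y)-V_k(y'))/\theta_k$ converges. Along suitable subsequences it tends to both $\frac\alpha2\|y-y'\|^2$ and $-\frac\alpha2\|y-y'\|^2$. Thus $y=y'$, and $x^k$ has a limit $x^*$. The optimality claims follow because $g$ is constant on $E=\{y\in C:F(y)\preceq F(x^*)\}$. ∎

### 4.3 Convergence analysis II: nonsatiated case

**Theorem 4.3.1.** *Assume* (C₃). *Suppose that, for some $\beta_0\in(0,1)$, we have $r_{k+1}<\beta_0k\varepsilon_k$ for all large $k$. Then $\{x^k\}$ converges to a weak Pareto solution, which is a Pareto solution if $z\succ0$.*

**Proof.** Lemma 2.3.2 with $d_k=0$ and $h_k=r_k$ shows that $\sum r_k$ and $\sum k\varepsilon_k$ are finite. Choose $\eta\in(0,1)$ such that
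$$\beta:=\beta_0\Big(\frac{1+\eta}{1-\eta}\Big)^2<1,$$
and put $t_k=\beta_0k(1+\eta)/(1-\eta)$. Take $\rho$ from Proposition 2.2.2, valid for all the $F_i$.

Let $k$ be large, so that $x^+=x^{k+1}$ satisfies $\|x^+-x^k\|\le\rho/2$. Let $y\in E$ with $\|y-x^k\|\le\rho/2$, and put
$$v=t_k(x^k-x^+)+(y-x^+).$$
For every $i$,
$$F_i(x^k)-F_i(x^+)\ge-\varepsilon_k,\qquad F_i(y)-F_i(x^+)\le r_{k+1}.\tag{6}$$
If constraint $i$ is active at $x^+$, the first relation is an equality. Proposition 2.2.2 then gives
$$\langle\nabla F_i(x^+),v\rangle\le-(1-\eta)t_k\varepsilon_k+(1+\eta)r_{k+1}<0.$$
Since $x^++v/(1+t_k)\in C$, it follows that $x^++\lambda v\in\Omega_k$ for small $\lambda>0$. By (3) and optimality,
$$D_{k+1}(y)-D_k(y)\le\alpha\langle x^k-x^+,v\rangle\le\langle\nabla g(x^+),v\rangle.$$

Let $Z=\sum_iz_i$. Note that $|a|\le a+2\varepsilon_k$ when $a\ge-\varepsilon_k$, and that $|a|\le-a+2r_{k+1}$ when $a\le r_{k+1}$. Proposition 2.2.2 and (6) therefore yield
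$$\langle\nabla g(x^+),x^k-x^+\rangle\le(1+\eta)\Delta_k+2\eta Z\varepsilon_k,$$
$$\langle\nabla g(x^+),y-x^+\rangle\le-(1-\eta)\big(g(x^+)-g(y)\big)+2\eta Zr_{k+1}.$$
Combining these estimates, we obtain
$$\frac{D_{k+1}(y)-D_k(y)}{1-\eta}+g(x^{k+1})-g(y)\le\beta k\Delta_k+\omega_k,\tag{7}$$
where $\omega_k=2\eta Z(t_k\varepsilon_k+r_{k+1})/(1-\eta)$ is summable.

Apply (7) with $y$ a point of $\Lambda$ nearest to $x^k$. As in Theorem 4.2.1, Lemma 2.3.2 gives $\sum k\Delta_k<\infty$. Next apply (7) with a fixed $y\in\Lambda$. Lemma 2.3.1 shows that $x^k$ has a limit $x^*$.

If $y\in E$ and $\|y-x^*\|\le\rho/4$, then (7) holds for all large $k$. Lemma 2.3.2 with $h_k=g(x^k)-g(y)$ gives $g(y)=g_*$. Suppose that some $q\in E$ had $g(q)<g_*$. Then $[x^*,q]\subset E$, and Proposition 2.2.1, applied to each $F_i$, gives $\langle\nabla g(x^*),q-x^*\rangle<0$. So $g<g_*$ at points of $E$ arbitrarily close to $x^*$, a contradiction. Thus $g$ is constant on $E$, which proves the optimality claims. ∎

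With two objectives no regularity of the tolerances is needed, because at most one descent constraint is active in a nontrivial step.

**Theorem 4.3.2.** *Assume* (C₃), *$m=2$ and $\sum k\varepsilon_k<\infty$. Then $\{x^k\}$ converges to a weak Pareto solution.*

**Proof.** We have $\sum r_k=\sum k\varepsilon_k<\infty$. Fix $y\in\Lambda$. We claim that, for $i=1,2$ and large $k$, there is $y_i^k\in C$ with
$$F_i(y_i^k)\le F_i(x^k),\qquad\|y_i^k-y\|=O(r_k).$$
If $y$ minimizes $F_i$ on $C$, take $y_i^k=y$. Otherwise, Proposition 2.2.1 provides $q\in C$ and $c>0$ such that $F_i(y+\lambda(q-y))\le F_i(y)-c\lambda$ for small $\lambda\ge0$. Taking $\lambda=r_k/c$ and using (4) proves the claim.

By Proposition 2.2.1, $\langle\nabla F_i(x^k),y_i^k-x^k\rangle\le0$. Hence, for some constant $L$,
$$\langle\nabla g(x^k),y-x^k\rangle\le Lr_k.\tag{8}$$

If $x^{k+1}\ne x^k$, then $\Delta_k>0$. So one objective strictly decreases, and its constraint is inactive at $x^{k+1}$. Let $i$ be the other index. By quasiconvexity, $y_i^{k+1}-x^{k+1}$ is a feasible direction for $\Omega_k$ at $x^{k+1}$. Thus
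$$\alpha\langle x^k-x^{k+1},y_i^{k+1}-x^{k+1}\rangle\le\langle\nabla g(x^{k+1}),y_i^{k+1}-x^{k+1}\rangle.$$
Replacing $y_i^{k+1}$ by $y$ changes both sides by $O(r_{k+1})$. By (3) and (8), $D_{k+1}(y)\le D_k(y)+L'r_{k+1}$ for a constant $L'$. This also holds when $x^{k+1}=x^k$, so Lemma 2.3.1 gives $x^k\to y$.

If $F(q)\prec F(y)$ for some $q\in C$, then $q$ lies in the convex set $\Omega_k$ for large $k$. Passing to the limit in the optimality condition gives $\langle\nabla g(y),q-y\rangle\ge0$, contrary to Proposition 2.2.1. ∎

## 5 Nonconvergent examples with two objectives

### 5.1 A planar model

In this section $C=[0,1]\times[-1,1]$, $x^k=(s_k,u_k)$, $z=(1,1)$, $\alpha=1$, and
$$F(s,u)=\big(f(s,u),\,-\Theta(s)\big),\qquad g=f-\Theta.$$
Here $f$ and $\Theta$ are $C^1$, $\Theta$ is strictly increasing on $[0,1]$ with $\Theta(0)=0$, and $g_s\ge0$ on $C$. The subscripts $s$ and $u$ denote partial derivatives.

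The second constraint limits the speed at which $s_k$ decreases. We use the resulting delay to move $u_k$ back and forth. Let $P$ be the projection onto $[-1,1]$, and put
$$\sigma_k=\min\{s\in[0,1]:\Theta(s)\ge\Theta(s_k)-\varepsilon_k\}.$$

**Lemma 5.1.1.** *The iterates satisfy*
$$s_{k+1}=\max\{\sigma_k,\ s_k-g_s(x^{k+1})\},\qquad u_{k+1}=P\big(u_k-f_u(x^{k+1})\big).\tag{9}$$
*If $g_s\ge1$ and $\Theta(s_1)=r_1<\infty$, then $\Theta(s_k)=r_k$ for all $k$.*

**Proof.** Consider the subproblem on the rectangle $[\sigma_k,1]\times[-1,1]$, which contains $\Omega_k$. Any minimizer $\bar x=(\bar s,\bar u)$ is the projection of $x^k-\nabla g(\bar x)$ onto this rectangle, and so satisfies (9). In particular, $\bar s\le s_k$. Since also $g(\bar x)\le g(x^k)$, we get $f(\bar x)\le f(x^k)$, and hence $\bar x\in\Omega_k$. The two subproblems therefore have the same minimizers.

If $g_s\ge1$, then (9) gives $s_{k+1}=\sigma_k$, and the last claim follows by induction. ∎

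Fix a convex $C^\infty$ function $\chi$ on $\mathbb R$ with $\chi=0$ on $(-\infty,0]$, $\chi'>0$ on $(0,\infty)$, and $\chi'=1$ on $[1,\infty)$. Given positive numbers with
$$b_1\le\tfrac18,\qquad b_{j+1}\le b_j/8,\qquad a_{j+1}\le a_j/2,\tag{10}$$
define
$$\phi(s,u)=\sum_{j\ge1}a_jb_j\,\chi\Big(\frac s{b_j}-2+(-1)^ju\Big),\qquad I_j=[4b_j,8b_j],\qquad N_j=\Big\lceil\frac4{a_jb_j}\Big\rceil.$$
The derivatives of order $l\ge1$ of the $j$th term are $O(a_jb_j^{1-l})$. Thus $\phi$ is convex, $C^1$, and nondecreasing in $s$. It is $C^\infty$ if $a_j\le b_j^{j+1}$ for all $j$.

**Lemma 5.1.2.** *Let $f=\kappa s+\phi$ for a constant $\kappa$. Suppose that, for every large $j$, there are $N_j$ consecutive indices $k\ge2$ with $s_k\in I_j$. Then $u_k$ takes each of the values $1$ and $-1$ infinitely often.*

**Proof.** On $I_j\times[-1,1]$, the argument of $\chi$ in the $i$th term is at most $0$ for $i<j$, and at least $1$ for $i\ge j$. Hence
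$$(-1)^jf_u=a_jb_j-a_{j+1}b_{j+1}+\cdots\ge a_jb_j/2$$
there. By (9), each of the $N_j$ steps moves $u$ toward $(-1)^{j+1}$ by at least $a_jb_j/2$, or puts it at that endpoint. So the last of them ends at $u=(-1)^{j+1}$. Since the intervals $I_j$ are disjoint, the claim follows. ∎

### 5.2 Summable tolerances

**Proposition 5.2.1.** *Let $r_1<\infty$. The planar model contains a problem with nonconvergent iterates that is*

*(a) convex and nonsatiated, if $\limsup kr_k=\infty$;*

*(b) quasiconvex and $C^\infty$, if $\varepsilon_k>0$ for infinitely many $k$;*

*(c) nonsatiated, if $\sum k\varepsilon_k=\infty$.*

**Proof.** In each case $r_k>0$ for all $k$. We take $u_1=0$.

(a) Let $\Theta(s)=r_1s$, $f=(r_1+1)s+\phi$, $a_j=2^{-j}$ and $s_1=1$. By Lemma 5.1.1, $s_k=r_k/r_1$, whatever the $b_j$ are.

Let $\nu(b)$ be the number of indices $k\ge2$ with $s_k\in[4b,8b]$. These indices are consecutive. Suppose that $b\nu(b)$ were bounded as $b\to0$. Summing over dyadic intervals would give $\#\{k:s_k\ge s\}=O(1/s)$. Then $ks_k=O(1)$, contrary to the hypothesis. We can therefore choose the $b_j$ to satisfy (10) and $b_j\nu(b_j)\ge4/a_j$. Lemma 5.1.2 applies.

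(b) Let $b_j=8^{-j}$ and $a_j=b_j^{j+1}$. Put $c_1=r_1/\chi(1/2)$. Given $c_j$, choose $K_j\ge2$ with $r_{K_j}\le c_j\chi(4b_j)$, and set
$$c_{j+1}=\tfrac12\min\{c_j,\ r_{K_j+N_j}\}.$$
Define
$$\Theta(s)=\sum_{j\ge1}c_j\chi(s-4b_j),\qquad f=(2c_1+1)s+\phi.$$
The function $\Theta$ is $C^\infty$, nondecreasing on $\mathbb R$, and strictly increasing on $[0,1]$. Thus $f$ is convex and $-\Theta(s)$ is quasiconvex. Also $\Theta'\le2c_1$, so $g_s\ge1$.

Since $\Theta(1)\ge r_1$, we can start with $\Theta(s_1)=r_1$. Then $\Theta(s_k)=r_k$ for all $k$. By construction,
$$\Theta(4b_j)\le\sum_{i>j}c_i\le r_{K_j+N_j}\le r_{K_j}\le\Theta(8b_j).$$
Hence $s_k\in I_j$ for $K_j\le k\le K_j+N_j$, and Lemma 5.1.2 applies.

(c) Put $\bar s_k=r_k/r_1$, so that $\bar s_k\to0$ and $\sum\bar s_k=\infty$. Choose successive finite intervals $J_j$ of integers $k\ge2$ with $\sum_{k\in J_j}\bar s_k\ge18j$. If they are far enough apart, there are smooth functions $\zeta_j:\mathbb R\to[0,1]$, with disjoint compact supports in $(0,\infty)$ tending to $0$, such that
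$$|\lambda\zeta_j'(\lambda)|\le1,\qquad\zeta_j=1\ \text{ on }\ [\tfrac23\bar s_k,2\bar s_k]\ \text{ for }k\in J_j.$$
These are ordinary cutoff functions in the variable $\log\lambda$. Set
$$\psi(\lambda)=\lambda\sum_{j\ge1}\frac{(-1)^j}{8j}\zeta_j(\lambda).$$
On the support of $\zeta_j$, both $|\psi(\lambda)/\lambda|$ and $|\psi'(\lambda)|$ are at most $1/(4j)$. Thus $\psi\in C^1(\mathbb R)$, $\psi(0)=0$ and $|\psi'|\le1/4$.

Define $\ell(s,u)$ on $\mathbb R\times(-2,2)$ by the equation $s=\ell-u\psi(\ell)$. By the implicit function theorem, $\ell$ is $C^1$, with
$$\ell(0,u)=0,\qquad\tfrac23\le\ell_s\le2,\qquad\ell_u=\psi(\ell)\ell_s.$$
It is quasiconvex, because $\ell\le\lambda$ is equivalent to the linear inequality $s+u\psi(\lambda)\le\lambda$.

Take $f=2(r_1+1)\ell$, $\Theta(s)=r_1s$ and $s_1=1$. The problem is nonsatiated and $g_s\ge1$, so $s_k=\bar s_k$. For $k\in J_j$ we have $\ell(x^k)\in[\frac23s_k,2s_k]$, and therefore $(-1)^jf_u(x^k)\ge s_k/(9j)$. These numbers sum to at least $2$ over $J_j$. By (9), $u_k=(-1)^{j+1}$ at the last index of $J_j$. ∎

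### 5.3 Nonsummable tolerances

**Proposition 5.3.1.**

*(a) There are a $C^\infty$ nonsatiated problem in the planar model and a starting point for which the iterates fail to converge whenever $\sum\varepsilon_k=\infty$.*

*(b) If $\varepsilon_k$ is nonincreasing, $\sum\varepsilon_k=\infty$ and $\liminf k\varepsilon_k=0$, then the planar model contains a $C^\infty$ convex problem with nonconvergent iterates.*

**Proof.** Let $b_j=8^{-j}$. We shall choose $0<c_j\le a_j\le b_j^{j+1}$, with $a_{j+1}\le a_j/2$ and $c_{j+1}\le c_j/2$, such that
$$\sum_{k=K}^{K+N_j-1}\min\{2c_j,\varepsilon_k\}\le2b_j\qquad\text{for all }j,K\ge1.\tag{11}$$
Given such numbers, put $x^1=(1,0)$ and
$$f=s+\phi,\qquad\Theta(s)=s+\sum_{j\ge1}(a_j-c_j)b_j\,\chi\Big(\frac s{b_j}-3\Big).$$
These functions are $C^\infty$, with $f_s\ge1$ and $\Theta'\ge1$, so the problem is nonsatiated. Since $\chi'$ is nondecreasing, on $C$ we have
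$$\sum_{j\ge1}c_j\chi'\Big(\frac s{b_j}-3\Big)\le g_s\le\phi_s.$$
Thus $g_s>0$ when $s>0$, and $g_s\le2a_j\le b_j$ when $s\le8b_j$. For $s\in I_j$, direct computation gives $g_s=\sum_{i\ge j}c_i\le2c_j$.

We claim that $s_k\to0$. Otherwise $g_s(x^k)$ is bounded away from zero, while $s_k-s_{k+1}\to0$. Then (9) gives $s_{k+1}=\sigma_k>0$ for large $k$. Hence $\Theta(s_{k+1})=\Theta(s_k)-\varepsilon_k$ for large $k$, contradicting $\sum\varepsilon_k=\infty$.

For $j\ge2$, let $K$ be the first index with $s_K\le8b_j$. By (9), $s_K\ge7b_j$. Any step starting with $s_k\in[5b_j,8b_j]$ ends in $I_j$. Since $\Theta'\ge1$, such a step satisfies $s_k-s_{k+1}\le\min\{2c_j,\varepsilon_k\}$. By (11) and induction, $s_k\in[5b_j,8b_j]$ for $K\le k\le K+N_j$. Lemma 5.1.2 shows that the iterates do not converge.

It remains to arrange (11). For (a), take $a_j=b_j^{j+1}$ and choose the $c_j$ so small that $c_jN_j\le b_j$. This choice does not depend on the tolerances.

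For (b), take $c_j=a_j=b_j/(2T_j)$. Here the integers $T_j$ satisfy $T_j\varepsilon_{T_j}\le b_j^3/8$ and grow fast enough for the conditions on $a_j$ to hold. Then $\Theta(s)=s$, so the problem is convex. Moreover $N_j=8T_j/b_j^2$, and the sum in (11) is at most $2a_jT_j+N_j\varepsilon_{T_j}\le2b_j$. ∎

**Remark 5.3.1.** A sufficiently large constant tolerance gives $\Omega_k=C$. Part (a) therefore shows that the iteration without the descent constraint, considered in the conclusion of [10], need not converge under the assumptions of that paper.

## 6 Exact conditions on the tolerances

### 6.1 Characterizations

**Theorem 6.1.1.** *Let $\varepsilon_k$ be nonincreasing and let $k^2\varepsilon_k$ be eventually monotone. Then $\{\varepsilon_k\}$ is safe for convex problems if and only if*
$$\liminf_{k\to\infty}k\varepsilon_k>0\qquad\text{or}\qquad\sup_kk^2\varepsilon_k<\infty.$$
*In particular, $ck^{-p}$ is safe if and only if $p\notin(1,2)$.*

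**Proof.** Sufficiency follows from Theorems 4.2.1 and 4.2.2. Suppose that both conditions fail. If $\sum\varepsilon_k=\infty$, use Proposition 5.3.1(b). Otherwise, for $l=\lceil k/2\rceil$, monotonicity gives $lr_l\ge k^2\varepsilon_k/4$. So Proposition 5.2.1(a) applies. ∎

**Theorem 6.1.2.** *An arbitrary sequence of tolerances is safe for nonsatiated problems with two objectives if and only if $\sum k\varepsilon_k<\infty$. The sequence $ck^{-p}$ is safe for all nonsatiated problems if and only if $p>2$.*

**Proof.** Both necessity statements follow from Propositions 5.2.1(c) and 5.3.1(a). Sufficiency for two objectives is Theorem 4.3.2. If $\varepsilon_k=ck^{-p}$ with $p>2$, then $r_{k+1}<k\varepsilon_k/(p-1)$, and Theorem 4.3.1 applies. ∎

**Theorem 6.1.3.** *A sequence of tolerances is safe for quasiconvex problems if and only if $\varepsilon_k=0$ for all large $k$. The same holds for $C^\infty$ quasiconvex problems with $m=n=2$.*

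**Proof.** Necessity follows from Propositions 5.2.1(b) and 5.3.1(a).

Sufficiency is due to [10, Proposition 4.3.1], and in our setting the argument is short. Let $y\in\Lambda$ and $r_k=0$. By (4) and quasiconvexity, the segment $[x^{k+1},y]$ lies in $\Omega_k$, and $g\le g(x^{k+1})$ on it. So $x^{k+1}$ is the point of this segment nearest to $x^k$. Then (3) gives $D_{k+1}(y)\le D_k(y)$, and Lemma 2.3.1 applies. ∎

### 6.2 Three objectives

For two nonsatiated objectives, safety depends only on the size of the tolerances. For three it does not, so the regularity assumptions in Theorems 4.2.2 and 4.3.1 cannot be replaced by any rate of decay.

**Theorem 6.2.1.** *For every positive sequence $\{\bar\varepsilon_k\}$ there are tolerances $0\le\varepsilon_k\le\bar\varepsilon_k$ and a convex, nonsatiated, $C^\infty$ problem with $m=n=3$ whose iterates do not converge.*

**Proof.** Put $\delta_j=4^{-j}$ and $L_j=4/\delta_j^2$. Divide the steps into stages. Stage $j$ consists of $L_j$ steps with zero tolerance, followed by one relaxed step, whose index is $k_j=\sum_{i\le j}(L_i+1)$.

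Choose $b_j$ as in (10) with $4b_j\le\bar\varepsilon_{k_j}$, and set
$$a_j=b_j^{j+1},\qquad\varepsilon_{k_j}=4(b_j-b_{j+1}).$$
On $C=[0,1]\times[-1,1]\times[0,1]$, with coordinates $(s,u,w)$, define
$$\Phi=\sum_{j\ge1}a_jb_j\,\chi\Big(\frac s{b_j}-2-\frac{w+(-1)^j\delta_ju}2\Big),\qquad F=\Big(s+\frac{w^2}2,\ -s,\ s+\Phi\Big).$$
The components are convex and $C^\infty$ on $\mathbb R^3$, and their derivatives in $s$ never vanish. Take $z=(1,1,1)$, $\alpha=1$ and $x^1=(4b_1,0,1)$. Then $g=s+w^2/2+\Phi$ and $s_1=r_1$.

*Two facts hold at every step.* First, the objective of the subproblem is strictly increasing in $s$, and decreasing $s$ preserves the first and third constraints. By induction, $s_{k+1}=s_k-\varepsilon_k=r_{k+1}$.

Second, $w_{k+1}\ge w_k/2$. Otherwise the first constraint is inactive at $x^{k+1}$. Since $\Phi_w\le0$, a small increase of $w$ is then feasible. The derivative of the objective in that direction is at most $2w_{k+1}-w_k<0$, contradicting optimality.

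*The zero-tolerance steps of stage $j$.* During these steps $s=4b_j$. On this slice of $C$, the terms of $\Phi$ with index $i<j$ vanish and the others are affine. With $v=(-1)^ju$, we get
$$\Phi=\text{const}-A(w+\delta v),\qquad A>0,\qquad\delta=\frac{\sum_{i\ge j}(-1)^{i-j}a_ib_i\delta_i}{\sum_{i\ge j}a_ib_i}.$$
Since $a_{i+1}b_{i+1}\le a_ib_i/16$, we have $\delta_j/2\le\delta\le\delta_j$. The first and third constraints now read
$$0\le w_k-w_{k+1}\le\delta(v_{k+1}-v_k).\tag{12}$$
Thus $v$ is nondecreasing during these steps, and $w$ decreases by at most $2\delta_j$ in total.

If the stage starts with $w\ge4\delta_j$, then $w\ge2\delta_j$ throughout these steps, and $w\ge\delta_j=4\delta_{j+1}$ after the relaxed step. As $w_1=4\delta_1$, these bounds hold in every stage.

Suppose that $v_{k+1}<1$ after one of the zero-tolerance steps. The direction $(1,-\delta)$ in the variables $(v,w)$ is then feasible at $x^{k+1}$, and it keeps $\Phi$ constant. Optimality and (12) give
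$$\delta w_{k+1}\le(v_{k+1}-v_k)+\delta(w_k-w_{k+1})\le2(v_{k+1}-v_k).$$
Hence $v_{k+1}-v_k\ge\delta_j^2/2=2/L_j$. It follows that $v=1$ after the $L_j$ steps. Thus $u_{k_j}=(-1)^j$ for every $j$, and the iterates do not converge. ∎

## 7 Conclusion

Summable violations of the descent constraint preserve convergence of the objective values, but can destroy convergence of the iterates. The rule $\varepsilon_k=ck^{-p}$ with $p>2$ is safe for both convex and nonsatiated quasiconvex problems. Convex problems also admit $p=2$ and $p\le1$, and no other exponents. For general quasiconvex problems, only finitely many steps may be relaxed.

Our convergence theorems assume constant weights and a constant proximal parameter, and we have not treated variable ones. Theorem 6.1.1 covers regular sequences of tolerances only. A description of all safe sequences for convex problems remains open, and by Theorem 6.2.1 it cannot depend on an upper bound alone.
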